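# A short proof of the asymptotics of reduced-rank envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Cook, Forzani and Zhang (2015). With normal errors and correctly specified rank and envelope dimension, the reduced-rank envelope estimator is asymptotically at least as efficient as both the reduced-rank and the envelope estimators. The same argument gives their three-term covariance formula under normality, and their asymptotic normality result under finite fourth moments. As in their work, the dimensions are fixed and the predictors are non-stochastic with a positive definite limiting covariance. The proof linearizes three matrix identities and applies Pythagoras' theorem, and it does not use the theory of overparameterized models.

**Key Words:** Asymptotic efficiency; envelope model; Krylov subspace; reduced-rank regression.

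## 1 Introduction

Suppose that responses $Y_i\in\mathbb R^r$ are observed at fixed predictor values $X_i\in\mathbb R^p$ and follow

$$Y_i=\alpha+\beta X_i+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with independent errors of mean zero and covariance $\Sigma>0$. Ordinary least squares ignores any structure in $(\beta,\Sigma)$. This article concerns the gain from imposing two kinds of structure together.

Reduced-rank regression (Anderson 1951; Izenman 1975) restricts the rank of $\beta$. Its limiting distribution was studied by Stoica and Viberg (1996) and Anderson (1999). Envelope regression (Cook, Li and Chiaromonte 2010) instead places the columns of $\beta$ in a low-dimensional invariant subspace of $\Sigma$.

Cook, Forzani and Zhang (2015), hereafter CFZ, combined the two restrictions. With correct dimensions and normal errors, they showed that the combined estimator is asymptotically at least as efficient as either parent, and they decomposed its asymptotic covariance. They also obtained asymptotic normality under finite fourth moments. These statements are Propositions 5, 7 and 8 of their manuscript of October 1, 2013, whose numbering we use. We prove all three.

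The original argument has three stages. First, a profile likelihood on the Grassmannian is shown to give a Fisher consistent estimator. Second, Shapiro's (1986) theory expresses the limit through a rank-deficient Jacobian. Third, this Jacobian is written as an array of Kronecker products, a change of basis is found that makes the information matrix block diagonal, and the blocks are inverted, partly by appeal to Cook et al. (2010). The extension to autoregressions by Samadi and Herath (2024) also rests on Shapiro's theory.

Our argument replaces these stages with three observations.

1. The envelope has a basis that is polynomial in $(\beta,\Sigma)$. The estimated envelope therefore inherits the $\sqrt n$ rate, and no profile likelihood is needed.
2. The model constraints are three matrix identities. Linearizing them puts the estimation error in a linear space, and Pythagoras' theorem identifies it as a projection of the least squares error.
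3. In an eigenbasis of $\Sigma$, the part of this projection due to the unknown envelope is a collection of separate ordinary regressions, whose covariances can be read off.

Several ingredients are old. That a constrained estimator behaves like a projection goes back to Chernoff (1954); see also Shapiro (1986) and Geyer (1994). The closest version is that of Bura et al. (2018), who applied it to reduced-rank generalized linear models. Lemma 2 is an elementary form of this principle, which we prove in full. The polynomial, or Krylov, description of envelopes appears in Cook, Li and Chiaromonte (2007) and Cook, Helland and Su (2013). Our orthogonal subspaces correspond to the diagonal blocks in CFZ, and the final step from nested spaces to ordered covariances is theirs.

Section 2 specifies the models. Section 3 gives a linear expansion of the estimators, and Section 4 states its consequences. All proofs are in the Supplement that follows the references.

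We write $P_A$ for the orthogonal projection onto $\operatorname{span}(A)$, and $\operatorname{avar}(\sqrt n\,\hat\theta)$ for the covariance of the normal limit of $\sqrt n(\hat\theta-\theta)$. When a vector is required, a pair $(\beta,\Sigma)$ is identified with $\operatorname{vec}(\beta)$ stacked on $\operatorname{vech}(\Sigma)$. The notation

$$x\approx y\quad\text{means}\quad x-y=o_p(n^{-1/2}).$$

Statements about estimators are understood to hold with probability tending to one. Matrix blocks with no rows or no columns are omitted.

## 2 Reduced-rank envelope model

### 2.1 Review of envelopes

A subspace *reduces* the symmetric matrix $\Sigma$ if it is invariant under $\Sigma$, or equivalently if its orthogonal projection commutes with $\Sigma$. The *envelope* $\mathcal E$ is the smallest reducing subspace that contains $\operatorname{span}(\beta)$. By the Cayley–Hamilton theorem,

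$$\mathcal E=\operatorname{span}(\beta,\Sigma\beta,\dots,\Sigma^{r-1}\beta). \tag{2.1}$$

Let $d=\operatorname{rank}(\beta)$ and $u=\dim(\mathcal E)$. Take an orthogonal matrix $(\Gamma,\Gamma_0)$ with $\operatorname{span}(\Gamma)=\mathcal E$, and put $P=\Gamma\Gamma^T$ and $Q=I-P$. Then

$$\beta=AB=\Gamma\xi=\Gamma\eta B,\qquad \Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T, \tag{2.2}$$

where $A=\Gamma\eta\in\mathbb R^{r\times d}$ and $B\in\mathbb R^{d\times p}$ have rank $d$. Any such factorization may be used.

### 2.2 Models and assumptions

Let $h=(\beta,\Sigma)$ be the true value, and let $h'=(\beta',\Sigma')$ with $\Sigma'>0$ be a candidate. The two restrictions are

$$\operatorname{rank}(\beta')\le d, \tag{2.3}$$

$$\operatorname{span}(\beta')\text{ lies in a }u\text{-dimensional reducing subspace of }\Sigma'. \tag{2.4}$$

The estimators $\hat h_{\rm OLS}$, $\hat h_{\rm RR}$, $\hat h_{\rm Env}$ and $\hat h_{\rm RE}$ maximize the normal likelihood under, respectively, neither restriction, (2.3), (2.4), and both. A parameter used as a subscript is held at its true value. Thus $\hat\beta_\Gamma$, $\hat\beta_{\Gamma,\eta}$, $\hat\beta_{\Gamma,B}$ and $\hat\beta_{\eta,B}$ refer to model (2.2), while $\hat\beta_A$ and $\hat\beta_B$ refer to the reduced-rank model.

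**Assumption 1.** The dimensions $p$ and $r$ are fixed. The sample covariance $S_X$ of the first $n$ terms of the fixed sequence $X_1,X_2,\dots$ converges to $\Sigma_X>0$. The errors are independent and identically distributed, with mean zero, covariance $\Sigma>0$ and finite fourth moments. The models are fitted with the true $d$ and $u$.

Sample covariances have divisor $n$. No condition is placed on the eigenvalues of $\Sigma$. In particular, $\Omega$ and $\Omega_0$ may have eigenvalues in common.

## 3 Likelihood-based estimation

### 3.1 The objective function

Write $\tilde h=(\tilde\beta,\tilde\Sigma)$ for $\hat h_{\rm OLS}$. After $\alpha$ is eliminated, maximizing the likelihood is the same as minimizing

$$D(h')=\operatorname{tr}\{\Sigma'^{-1}(\beta'-\tilde\beta)S_X(\beta'-\tilde\beta)^T\}+\sum_{k=1}^r f(\mu_k), \tag{3.1}$$

where $f(\mu)=\mu-1-\log\mu$ and the $\mu_k$ are the eigenvalues of $\Sigma'^{-1}\tilde\Sigma$. When $S_X>0$ and $\tilde\Sigma>0$, the sublevel sets of $D$ are compact. The models above are closed in $\{\Sigma'>0\}$, so minimizers exist. Any measurable choice will do.

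For pairs $(\Delta,\Theta)$ with $\Delta\in\mathbb R^{r\times p}$ and $\Theta\in\mathbb R^{r\times r}$ symmetric, define

$$\|(\Delta,\Theta)\|^2=\operatorname{tr}(\Sigma^{-1}\Delta\Sigma_X\Delta^T)+\tfrac12\operatorname{tr}(\Sigma^{-1}\Theta\Sigma^{-1}\Theta). \tag{3.2}$$

The matrix $J$ of this quadratic form is the normal-theory Fisher information. Orthogonality of pairs always refers to (3.2), and $\Pi_{\mathcal T}$ is the corresponding projection onto a subspace $\mathcal T$. We start from the classical limit for least squares.

**Lemma 1.** *Under Assumption 1, $\sqrt n(\tilde h-h)$ converges in distribution to $N(0,K)$ for some $K\ge0$. With normal errors $K=J^{-1}$, so the limit is standard normal in any coordinates that are orthonormal for (3.2).*

Let $\hat h$ minimize $D$ over a set $\mathcal M$. Call a fixed subspace $\mathcal T$ *feasible* if, for every random $t\in\mathcal T$ of order $O_p(n^{-1/2})$, there is an $h'\in\mathcal M$ with $h'\approx\hat h+t$. The next lemma says that $\hat h$ agrees with least squares in all feasible directions.

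**Lemma 2.** *Under Assumption 1, if $h\in\mathcal M$ then $\hat h-h=O_p(n^{-1/2})$, and every feasible $\mathcal T$ satisfies*

$$\Pi_{\mathcal T}(\hat h-h)\approx\Pi_{\mathcal T}(\tilde h-h).$$

The rate passes from the parameters to the subspaces.

**Lemma 3.** *Suppose that $\hat h-h=O_p(n^{-1/2})$. If $\hat h$ satisfies (2.3), then $\hat\beta$ has rank $d$ and $P_{\hat\beta}-P_\beta=O_p(n^{-1/2})$. If $\hat h$ satisfies (2.4) with subspace $\hat{\mathcal E}$, then $\hat{\mathcal E}$ is the envelope of $\hat h$, and its projection $\hat P$ satisfies $\hat P-P=O_p(n^{-1/2})$.*

It therefore makes no asymptotic difference whether the fitted rank and envelope dimension are required to equal $d$ and $u$ or only to be at most $d$ and $u$.

### 3.2 Linear expansion of the estimators

Because $\Sigma$ is block diagonal in the basis $(\Gamma,\Gamma_0)$, the form (3.2) has no cross terms among the following three groups of coordinates:

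$$\text{I: }\ \Gamma^T\Delta;\qquad \text{II: }\ \Gamma^T\Theta\Gamma,\ \ \Gamma_0^T\Theta\Gamma_0;\qquad \text{III: }\ \Gamma_0^T\Delta,\ \ \Gamma_0^T\Theta\Gamma .$$

Let $L$, $N$, $C$ and $\Lambda=\Lambda^T$ range over all matrices of conforming sizes, and define

$$
\begin{aligned}
\mathcal U&=\{(PL\beta+\beta N,\ 0)\}\ \subseteq\ \mathcal U^+=\{(PN,\ 0)\},\\
\mathcal S&=\{(0,\ P\Lambda P+Q\Lambda Q)\},\\
\mathcal V&=\{(W\beta,\ W\Sigma-\Sigma W):\ W=\Gamma_0C\Gamma^T-\Gamma C^T\Gamma_0^T\}.
\end{aligned}
$$

These describe changing $\beta$ within the envelope, changing the diagonal blocks of $\Sigma$, and rotating the envelope. The space $\mathcal U^+$ is all of group I, and $\mathcal S$ is all of group II. By (2.2), $\mathcal V$ lies in group III, and its element indexed by $C$ has coordinates

$$\Gamma_0^T\Delta=C\xi,\qquad \Gamma_0^T\Theta\Gamma=C\Omega-\Omega_0C. \tag{3.3}$$

The sums in

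$$\mathcal T_{\rm RE}=\mathcal U\oplus\mathcal S\oplus\mathcal V,\qquad \mathcal T_{\rm Env}=\mathcal U^+\oplus\mathcal S\oplus\mathcal V$$

are therefore orthogonal. Let $\mathcal T_{\rm RR}=\{(L\beta+\beta N,\Lambda)\}$, and let $\mathcal T_{\rm OLS}$ be the space of all pairs. By inspection,

$$\mathcal T_{\rm RE}\subseteq\mathcal T_{\rm RR}\cap\mathcal T_{\rm Env}. \tag{3.4}$$

**Proposition 1.** *Under Assumption 1, for each $m\in\{\mathrm{OLS},\mathrm{RR},\mathrm{Env},\mathrm{RE}\}$,*

$$\hat h_m-h\approx\Pi_m(\tilde h-h),\qquad\text{where }\Pi_m=\Pi_{\mathcal T_m}.$$

## 4 Asymptotics

To state the results in the form used by CFZ, let $R_m$ be the gradient of $h$ with respect to the parameters of model $m$. For OLS, RR, Env and RE these parameters are $h$, $(A,B,\Sigma)$, $(\Gamma,\xi,\Omega,\Omega_0)$ and $(\Gamma,\eta,B,\Omega,\Omega_0)$. The gradients and the Moore–Penrose inverse $\dagger$ are needed only for this translation.

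### 4.1 Efficiency under normality

**Proposition 2.** *Under Assumption 1 with normal errors, each $\sqrt n(\hat h_m-h)$ is asymptotically normal with mean zero and covariance*

$$V_m=R_m(R_m^TJR_m)^\dagger R_m^T=J^{-1/2}P_{J^{1/2}R_m}J^{-1/2}.$$

*Moreover,*

$$V_{\rm OLS}\ge V_{\rm RR}\ge V_{\rm RE},\qquad V_{\rm OLS}\ge V_{\rm Env}\ge V_{\rm RE},$$

*and the same orderings hold for the estimators of $\operatorname{vec}(\beta)$.*

This is Proposition 5 of CFZ together with their comparison to the envelope estimator. For the explicit covariance, put

$$M_A=A(A^T\Sigma^{-1}A)^{-1}A^T,\qquad M_B=B^T(B\Sigma_XB^T)^{-1}B,$$

$$M=(\xi\Sigma_X\xi^T+\Omega)\otimes\Omega_0^{-1}+\Omega^{-1}\otimes\Omega_0-2I_{u(r-u)}.$$

Also put $P_1=M_A\Sigma^{-1}$ and $P_2=\Sigma_XM_B$. In the notation of CFZ, $I-P_2$ is $Q^T_{B^T(\Sigma_X)}$.

**Proposition 3.** *Under Assumption 1 with normal errors, $M$ is positive definite and*

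$$\operatorname{avar}[\sqrt n\operatorname{vec}(\hat\beta_{\rm RE})]=V_1+V_2+V_3,$$

*where*

$$
\begin{aligned}
V_1&=(\Sigma_X^{-1}-M_B)\otimes M_A&&=\operatorname{avar}[\sqrt n\operatorname{vec}\{\hat\beta_{\Gamma,\eta}(I-P_2)\}],\\
V_2&=M_B\otimes\Gamma\Omega\Gamma^T&&=\operatorname{avar}[\sqrt n\operatorname{vec}(\hat\beta_{\Gamma,B})],\\
V_3&=(\xi^T\otimes\Gamma_0)M^{-1}(\xi\otimes\Gamma_0^T)&&=\operatorname{avar}[\sqrt n\operatorname{vec}(Q\hat\beta_{\eta,B})].
\end{aligned}
$$

*The corresponding covariances of $\hat\beta_\Gamma$, $\hat\beta_A(I-P_2)$, $\hat\beta_B$ and $\hat\beta_{\rm RR}$ are, in order, $V_1+V_2$, $V_1$, $M_B\otimes\Sigma$ and $V_1+M_B\otimes\Sigma$.*

This contains Proposition 7 of CFZ, their formula (D.7), and their reduced-rank decomposition (4.4). It also shows that the generalized inverse in their (D.7) is an ordinary inverse. The term $V_3$ is the cost of estimating the envelope. In the proof it arises from $r-u$ ordinary regressions, each with $u$ coefficients.

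### 4.2 Limiting distribution without normality

**Proposition 4.** *Under Assumption 1, $\sqrt n(\hat h_{\rm RE}-h)$ is asymptotically normal with mean zero and covariance*

$$\Pi_{\rm RE}K\Pi_{\rm RE}^T=R(R^TJR)^\dagger R^TJKJR(R^TJR)^\dagger R^T,\qquad R=R_{\rm RE}.$$

*The leading $pr\times pr$ block is the asymptotic covariance of $\sqrt n\operatorname{vec}(\hat\beta_{\rm RE})$.*

With Lemma 1, this is Proposition 8 of CFZ, apart from one correction. They describe $K$ as positive definite, which can fail: for $r=1$ and $\epsilon_i=\pm1$, the limiting variance of $\sqrt n(\tilde\Sigma-\Sigma)$ is zero. Our proof allows singular $K$.

# Supplement: Proofs

Throughout, $(E,F)=\tilde h-h$ denotes the least squares error.

## A Proofs for the lemmas

### A.1 Proof of Lemma 1

We have

$$E=\frac1n\sum_i\epsilon_i(X_i-\bar X)^TS_X^{-1},\qquad F=\frac1n\sum_i(\epsilon_i\epsilon_i^T-\Sigma)-\bar\epsilon\bar\epsilon^T-ES_XE^T.$$

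The last two terms are $O_p(n^{-1})$. The two averages are uncorrelated because $\sum_i(X_i-\bar X)=0$, and their covariances converge after scaling by $\sqrt n$. In particular, that of $\sqrt n\operatorname{vec}(E)$ tends to $\Sigma_X^{-1}\otimes\Sigma$.

The Lindeberg–Feller theorem applies if $\max_{i\le n}|X_i-\bar X|=o(\sqrt n)$, and this is automatic. Indeed, the $n$th increment of $n\operatorname{tr}(S_X)$ equals $(1-1/n)|X_n-\bar X_{n-1}|^2$, and it is $o(n)$ because $S_X$ converges. Summing $\bar X_n-\bar X_{n-1}=(X_n-\bar X_{n-1})/n$ gives $\bar X_n=o(\sqrt n)$. Hence $X_n=o(\sqrt n)$, which gives the bound on the maximum.

With normal errors, the entries of $\sqrt n\,\Sigma^{-1/2}E\Sigma_X^{1/2}$ and the lower triangular entries of $\sqrt n\,\Sigma^{-1/2}F\Sigma^{-1/2}$ are uncorrelated in the limit. Their limiting variances are 1, except on the diagonal of the second matrix, where they are 2. Comparison with (3.2) gives $K=J^{-1}$. ∎

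### A.2 Proof of Lemma 2

Near $\mu=1$ we have $f(\mu)=\frac12(\mu-1)^2+O(|\mu-1|^3)$. Also $\sum_k(\mu_k-1)^2=\operatorname{tr}[\{\Sigma'^{-1}(\tilde\Sigma-\Sigma')\}^2]$. By Lemma 1, therefore,

$$D(h')=\|h'-\tilde h\|^2+o_p(n^{-1})\quad\text{whenever }h'-h=O_p(n^{-1/2}). \tag{A.1}$$

In particular, $D(\hat h)\le D(h)=O_p(n^{-1})$.

All terms in (3.1) are nonnegative, and $f(\mu)\ge\frac18\min\{(\mu-1)^2,1\}$. So at $\hat h$ every $\mu_k$ is $1+O_p(n^{-1/2})$. The $1/\mu_k$ are the eigenvalues of the symmetric matrix $\tilde\Sigma^{-1/2}\hat\Sigma\tilde\Sigma^{-1/2}$, whence $\hat\Sigma-\tilde\Sigma=O_p(n^{-1/2})$. The first term of (3.1) then gives $\hat\beta-\tilde\beta=O_p(n^{-1/2})$. This proves the rate.

Now take $t=\Pi_{\mathcal T}(\tilde h-\hat h)$, and choose $h'\in\mathcal M$ with $h'\approx\hat h+t$. By (A.1) and Pythagoras' theorem,

$$0\le D(h')-D(\hat h)=\|\hat h+t-\tilde h\|^2-\|\hat h-\tilde h\|^2+o_p(n^{-1})=-\|t\|^2+o_p(n^{-1}).$$

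Hence $t\approx0$. ∎

### A.3 Proof of Lemma 3

By (2.1), some $u$ columns of $(\beta,\Sigma\beta,\dots,\Sigma^{r-1}\beta)$ form a basis $G$ of $\mathcal E$. Let $\hat G$ consist of the same columns computed from $\hat h$. They lie in $\hat{\mathcal E}$, and $\hat G-G=O_p(n^{-1/2})$. Thus $\hat G$ has rank $u$ and spans $\hat{\mathcal E}$, which is consequently the envelope of $\hat h$.

Since $\hat P=\hat G(\hat G^T\hat G)^{-1}\hat G^T$ is a smooth function of $\hat G$ near $G$, the rate follows. For the claim about $P_{\hat\beta}$, use $d$ independent columns of $\beta$ in the same way. ∎

## B Proof for Proposition 1

We treat $\hat h=\hat h_{\rm RE}$ first. Write $(\Delta,\Theta)=\hat h-h$, $L_1=P_{\hat\beta}-P_\beta$ and $L_2=\hat P-P$. All of these are $O_p(n^{-1/2})$ by Lemmas 2 and 3.

### B.1 The error lies in $\mathcal T_{\rm RE}$ to first order

The identities

$$\hat\beta=P_{\hat\beta}\hat\beta,\qquad \hat\beta=\hat P\hat\beta,\qquad \hat\Sigma\hat P=\hat P\hat\Sigma$$

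also hold without hats. Subtracting, and dropping products of two errors, gives

$$\Delta\approx P_\beta\Delta+L_1\beta,\qquad \Delta\approx P\Delta+L_2\beta,\qquad \Theta P+\Sigma L_2\approx P\Theta+L_2\Sigma. \tag{B.1}$$

The first relation gives $P\Delta\approx PL_1\beta+P_\beta\Delta$, and $P_\beta\Delta$ has the form $\beta N$. So the group I part of the error lies in $\mathcal U$ to first order. The group II part lies in $\mathcal S$. With $C=\Gamma_0^TL_2\Gamma$, the other two relations give

$$\Gamma_0^T\Delta\approx C\xi,\qquad \Gamma_0^T\Theta\Gamma\approx C\Omega-\Omega_0C.$$

By (3.3), the group III part lies in $\mathcal V$ to first order. Hence

$$\hat h-h\approx\Pi_{\rm RE}(\hat h-h). \tag{B.2}$$

### B.2 The three subspaces are feasible

An element of $\mathcal U$, $\mathcal S$ or $\mathcal V$ of order $O_p(n^{-1/2})$ can be represented with $L$, $N$, $\Lambda$ or $W$ of the same order, by fixing a linear right inverse of the map that defines the subspace. With $\hat Q=I-\hat P$,

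$$
\begin{aligned}
\big((I+\hat PL)\hat\beta(I+N),\ \hat\Sigma\big)&\approx\hat h+(PL\beta+\beta N,\ 0),\\
\big(\hat\beta,\ \hat\Sigma+\hat P\Lambda\hat P+\hat Q\Lambda\hat Q\big)&\approx\hat h+(0,\ P\Lambda P+Q\Lambda Q),\\
\big(e^W\hat\beta,\ e^W\hat\Sigma e^{-W}\big)&\approx\hat h+(W\beta,\ W\Sigma-\Sigma W).
\end{aligned}
$$

Each left side satisfies (2.3) and (2.4). The first two moves keep the subspace $\hat{\mathcal E}$. The third replaces it by $e^W\hat{\mathcal E}$, where $e^W$ is orthogonal because $W$ is skew-symmetric.

Thus $\mathcal U$, $\mathcal S$ and $\mathcal V$ are feasible. Apply Lemma 2 to each and add the results. Since the subspaces are orthogonal, this gives $\Pi_{\rm RE}(\hat h-h)\approx\Pi_{\rm RE}(\tilde h-h)$. With (B.2), the proposition follows for RE.

For Env, omit the first relation in (B.1), and replace the first move by $(\hat\beta+\hat PN,\hat\Sigma)$, which makes $\mathcal U^+$ feasible. For RR, use the first relation in (B.1) and the first two moves, with $P$ and $\hat P$ replaced by $I_r$. For OLS there is nothing to prove. ∎

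## C Proofs for Propositions 2 and 4

By Proposition 1 and Lemma 1, $\sqrt n(\hat h_m-h)$ converges in distribution to $N(0,\Pi_mK\Pi_m^T)$. If $K=J^{-1}$, this covariance is $J^{-1/2}P_{J^{1/2}\mathcal T_m}J^{-1/2}$. An orthogonal projection increases with its range, so (3.4) gives all the orderings. They pass to the block for $\operatorname{vec}(\beta)$.

It remains to translate the notation. In (2.2), variations of $(\eta,B)$ give the pairs $(\Gamma\dot\eta B+A\dot B,0)$, which fill $\mathcal U$. Variations of $\xi$ fill $\mathcal U^+$, those of $(\Omega,\Omega_0)$ fill $\mathcal S$, and those of $(A,B,\Sigma)$ fill $\mathcal T_{\rm RR}$. A variation $\dot\Gamma=\Gamma_0C+\Gamma N$, with $\dot\Gamma_0=-\Gamma C^T$ keeping $\Gamma_0$ orthogonal to $\Gamma$, gives the element of $\mathcal V$ indexed by $C$ plus

$$\big(\Gamma N\xi,\ \Gamma(N\Omega+\Omega N^T)\Gamma^T\big)\in\mathcal U\oplus\mathcal S .$$

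Thus $\operatorname{span}(R_m)=\mathcal T_m$, so $\Pi_m=R_m(R_m^TJR_m)^\dagger R_m^TJ$. Substitution gives the stated formulas. ∎

## D Proof for Proposition 3

The subspace $\mathcal S$ does not affect $\beta$, so we need only project $(E,F)$ onto $\mathcal U$ and $\mathcal V$.

### D.1 Projection onto $\mathcal U$

The maps $\Delta\mapsto P\Delta$, $\Delta\mapsto P_1\Delta$ and $\Delta\mapsto\Delta P_2$ are idempotent. They are self-adjoint for (3.2), because $\Sigma^{-1}P$, $\Sigma^{-1}P_1$ and $P_2\Sigma_X$ are symmetric. They commute, because $PP_1=P_1P=P_1$.

So $\Delta\mapsto P_1\Delta$ and $\Delta\mapsto P\Delta P_2$ are commuting orthogonal projections, with ranges $\{\beta N\}$ and $\{PL\beta\}$. The projection of $E$ onto the sum of these ranges is

$$P_1E+PEP_2-P_1EP_2=P_1E(I-P_2)+PEP_2, \tag{D.1}$$

and the two terms on the right are projections onto orthogonal subspaces.

### D.2 Projection onto $\mathcal V$

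Replacing $\Gamma_0$ by $\Gamma_0O$, with $O$ orthogonal, conjugates $M$ by $I\otimes O$ and leaves $V_3$ unchanged. We may therefore assume that $\Omega_0=\operatorname{diag}(\lambda_1,\dots,\lambda_{r-u})$. Let $g_j$ be the $j$th column of $\Gamma_0$ and $c_j^T$ the $j$th row of $C$. Define

$$y_j=\begin{pmatrix}\Sigma_X^{1/2}E^Tg_j\\ \Omega^{-1/2}\Gamma^TFg_j\end{pmatrix},\qquad Z_j=\begin{pmatrix}\Sigma_X^{1/2}\xi^T\\ \Omega^{-1/2}(\Omega-\lambda_jI)\end{pmatrix}.$$

By (3.2), the group III part of $(E,F)$ has squared norm $\sum_j\lambda_j^{-1}|y_j|^2$. By (3.3), its squared distance from the element of $\mathcal V$ indexed by $C$ is

$$\sum_j\lambda_j^{-1}|y_j-Z_jc_j|^2 .$$

Projecting onto $\mathcal V$ thus means regressing each $y_j$ on $Z_j$.

Each $Z_j$ has full column rank, by the eigenvector argument familiar from control theory (Hautus 1969). If $Z_jc=0$, then $c^T\xi=0$ and $\Omega c=\lambda_jc$. Hence $(\Gamma c)^T\Sigma^k\beta=\lambda_j^kc^T\xi=0$ for all $k\ge0$. By (2.1), the vector $\Gamma c\in\mathcal E$ is orthogonal to $\mathcal E$, so $c=0$.

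The minimizer $\hat C$ therefore has rows $\hat c_j^T$, where $\hat c_j=(Z_j^TZ_j)^{-1}Z_j^Ty_j$. Proposition 1 and (D.1) now give

$$\hat\beta_{\rm RE}-\beta\approx P_1E(I-P_2)+PEP_2+\Gamma_0\hat C\xi. \tag{D.2}$$

### D.3 The covariances

The three terms in (D.2) depend on projections of $(E,F)$ onto mutually orthogonal subspaces. By Lemma 1, they are asymptotically independent.

For fixed $L$ and $N$, the limiting covariance of $\sqrt n\operatorname{vec}(LEN)$ is $N^T\Sigma_X^{-1}N\otimes L\Sigma L^T$. Since $M_A\Sigma^{-1}M_A=M_A$ and $M_B\Sigma_XM_B=M_B$, the first two terms contribute $V_1$ and $V_2$.

The entries of the vectors $\lambda_j^{-1/2}y_j$ are orthonormal coordinates on group III. By Lemma 1, the $\sqrt n\,\hat c_j$ are therefore asymptotically independent, with the usual least squares covariances $\lambda_j(Z_j^TZ_j)^{-1}$. Now

$$\lambda_j^{-1}Z_j^TZ_j=\lambda_j^{-1}(\xi\Sigma_X\xi^T+\Omega)+\lambda_j\Omega^{-1}-2I_u .$$

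With $e_j$ the standard basis of $\mathbb R^{r-u}$, this says that $M=\sum_j\lambda_j^{-1}Z_j^TZ_j\otimes e_je_j^T$, which is positive definite. Since $\operatorname{vec}(\hat C)=\sum_j\hat c_j\otimes e_j$, the limiting covariance of $\sqrt n\operatorname{vec}(\hat C)$ is $M^{-1}$. The third term contributes $V_3$.

For RR, (D.1) with $P$ replaced by $I_r$ gives $\hat\beta_{\rm RR}-\beta\approx P_1E(I-P_2)+EP_2$. The limiting covariance is $V_1+M_B\otimes\Sigma$.

### D.4 Estimators with known parameters

For $\hat\beta_{\Gamma,\eta}$, $\hat\beta_A$, $\hat\beta_{\Gamma,B}$ and $\hat\beta_B$, the coefficient matrix ranges over a linear space that contains $\beta$ and does not depend on $\Sigma'$. These spaces are $\{\beta N\}$, $\{\beta N\}$, $\{PL\beta\}$ and $\{L\beta\}$. Each is feasible by translation. By Lemma 2, the respective errors are $P_1E$, $P_1E$, $PEP_2$ and $EP_2$ to first order.

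For $\hat\beta_\Gamma$, we have $Q\hat\beta_\Gamma=0$, and both the first relation in (B.1) and the first move in Section B.2 remain valid. Its error is therefore (D.1) to first order.

For $\hat\beta_{\eta,B}$, the model satisfies (2.4) and is closed under rotations. The last two relations in (B.1) and the third move in Section B.2 remain valid, so $Q\hat\beta_{\eta,B}\approx\Gamma_0\hat C\xi$.

The covariances in Section D.3 now give all the remaining identities. ∎
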